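# Generic simplicity of bilevel problems with one leader variable: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Shikhman stated that simplicity is an open and dense property of bilevel problems with $C^3$ data, one leader variable and a compactness condition on the lower level. Their proof rests on the five-type classification of generalized critical points and on multijet transversality. Under the same assumptions, and using neither result, we prove that the simple problems contain an open and dense set. The proof treats the follower's objective as one more constraint, so that a single count of equations and unknowns covers all types. The set of all simple problems is open only if the lower level is unconstrained, so the original openness claim needs correction. It does hold at every simple problem whose lower level solutions satisfy the Mangasarian–Fromovitz constraint qualification. We also recover the local description of the bilevel feasible set.

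**Keywords** Bilevel programming · Parametric optimization · Genericity · Fritz John points

**Mathematics Subject Classification** 90C31 · 90C33

## 1 Introduction

Let the leader choose $x\in\mathbb R$ and the follower $y\in\mathbb R^m$. The follower's problem is

$$L(x):\quad \min_y\ g(x,y)\quad\text{s.t.}\quad h_j(x,y)\ge 0,\ j\in J,$$

where $J$ is finite and $0\notin J$. The optimistic bilevel problem is

$$U:\quad \min\ f(x,y)\quad\text{s.t.}\quad (x,y)\in M:=\{(x,y)\mid y\in\operatorname{Argmin}L(x)\}.$$

All functions are of class $C^3$. Our subject is the set $M$. It does not depend on $f$, so by the *data* we mean $d=(g,h_j,\ j\in J)$.

Jongen and Shikhman [7] call $U$ simple at a point of $M$ if the follower has either one solution, belonging to a short list of types, or two nondegenerate solutions whose values cross transversally. Their main result [7, Theorem 4.1] asserts that the problems which are simple throughout $M$ form an open and dense set among those satisfying the compactness condition (4) below. The unconstrained case with $m=1$ had been studied in [2]. More recently, regularity of the lower level for almost every $x$ was obtained by random perturbation in [5], whereas simplicity concerns every $x$.

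The proof in [7] starts from the theorem of Jongen, Jonker and Twilt [6], which classifies all generalized critical points of a generic one-parameter family. It then selects the minimizers type by type, applies multijet transversality, and refers to standard arguments for openness.

We give a direct proof. With a second parameter $t$, the function $t-g$ is placed on the same footing as the constraints. Every failure of simplicity then imposes three conditions on the two parameters $(x,t)$, and one finite-dimensional perturbation removes all failures at once. Stability comes from one second-order argument common to all types. Besides calculus and linear algebra, we use only two standard facts [4, Chaps. 2 and 3]:

- $C^\infty$ functions are dense in the strong $C^3$ topology.
- A smooth image in $\mathbb R^N$ of a manifold of dimension less than $N$ has measure zero.

The theorem cannot be proved exactly as printed, because **its openness assertion is false whenever $J\ne\emptyset$** (Example 2.2). Under the assumptions of [7] we prove the density assertion in full, and we show that the simple problems contain an open dense set. We also show that openness can fail only at problems where a lower level solution violates the Mangasarian–Fromovitz constraint qualification (MFCQ).

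Several ingredients are borrowed. The types are those of [6]. Adjoining $t-g$ to the constraints is the classical device of the improvement function, used in [8] to enclose graphs of minimal point mappings. Fritz John systems with one parameter were analysed in [10]. Perturbation by polynomials underlies the usual proof of jet transversality [3], and finite-dimensional perturbations appear in nonlinear programming in [9]. Lemma 3.3(b) adapts the standard proof of second-order sufficiency, cf. [1].

Section 2 illustrates the idea and gives the counterexample. Section 3 describes the relevant types in a uniform way. Section 4 proves genericity and stability and derives the local structure of $M$.

We write $z=(x,y)$, $Z=\{z\mid h_j(z)\ge0,\ j\in J\}$ and $J_0=J_0(z)=\{j\in J\mid h_j(z)=0\}$. Gradients are row vectors. LICQ means that the $D_yh_j$, $j\in J_0$, are linearly independent. MFCQ means that some $\xi$ satisfies $D_yh_j\,\xi>0$ for all $j\in J_0$. A form on the zero space counts as nonsingular and definite. The data carry the strong topology $C^3_s$. Its basic neighborhoods bound the derivatives of the perturbation up to order three by a positive continuous function or, equivalently, by positive constants on the members of a locally finite family of compact sets.

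## 2 Guiding examples

The types mentioned here are defined in Sect. 3.1, and simplicity in Definition 4.1.

*Example 2.1* Minimizing $y^2$ subject to $x+y\ge0$ gives $M=\{(x,\max(-x,0))\}$, with a kink of Type 2. Minimizing $-y$ subject to $x-y^2\ge0$ gives $M=\{(x,\sqrt x)\mid x\ge0\}$, with an end point of Type 4. The pairs $\{t-g,h\}$ are

$$\{t-y^2,\ x+y\}\qquad\text{and}\qquad\{t+y,\ x-y^2\}.$$

They differ only by an exchange of $x$ and $t$. This symmetry will let us treat the types together. □

*Example 2.2 (Simplicity is not open)* Let $m\ge1$ and

$$g=y_1,\qquad h_1=x-y_1^2(y_1-1)^4-\sum_{i=2}^m y_i^2 .$$

Take any further constraints identically equal to $1$. The part of $Z$ over a bounded $x$-interval is bounded, so (4) holds.

For $x<0$ the lower level is infeasible, as in [7, Examples 2.2, 2.3]. For $x=0$ its feasible set is $\{0,e_1\}$. The minimizer $0$ is of Type 4, with $A=-2\,\mathrm{Id}$ and $w=e_1^T$. For $x>0$ the unique minimizer is $\eta e_1$, where $\eta$ is the negative root of $\eta^2(\eta-1)^4=x$. There $D_yh_1$ is a positive multiple of $e_1^T$, the multiplier $\mu$ is positive, and the restricted Hessian is $2\mu\,\mathrm{Id}$. This is Type 1. Hence $U$ is simple at every point of $M$.

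Choose a smooth function $\chi$ with $0\le\chi\le1$, compact support in $\{y_1>1/2\}$, and $\chi=1$ near $(0,e_1)$. Then $h_1+\varepsilon\chi\to h_1$ in $C^3_s$ as $\varepsilon\downarrow0$. At $x=-\varepsilon$ the perturbed constraint reads

$$-\varepsilon(1-\chi)-y_1^2(y_1-1)^4-\sum_{i=2}^m y_i^2\ge0 .$$

For small $\varepsilon$ its only solution is $e_1$, which is therefore the global minimizer. At this point the constraint has zero $y$-gradient and singular $y$-Hessian, which rules out Types 1, 2 and 4. Only one constraint is active, which rules out Type 5. So the perturbed problem is not simple. □

The degenerate point $(0,e_1)$ lies outside $M$, but a perturbation moves it into $M$. A proof of stability must therefore control more than the global minimizers.

## 3 Types, circuits and minimizers

### 3.1 Points of Types 1, 2, 4 and 5

We recall the definitions from [6] and [7, Sect. 3]. Type 3 will not be needed. Fix $z\in Z$ and put $T(R)=\bigcap_{j\in R}\ker D_yh_j$.

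In Types 1 and 2, LICQ holds and $D_yg=\sum_{j\in J_0}\mu_jD_yh_j$. Put $H=D^2_{yy}(g-\sum\mu_jh_j)$.

**Type 1.** No $\mu_j$ vanishes, and $H$ is nonsingular on $T(J_0)$.

The implicit function theorem continues such a point to a $C^2$ branch $y(x)$ of critical points. We call
$$\sigma=\tfrac{d}{dx}\,g(x,y(x))=D_xg-\sum\mu_jD_xh_j$$
its *slope*.

**Type 2.** Exactly one multiplier $\mu_k$ vanishes, $H$ is nonsingular on both $T(J_0)$ and $T(J_0\setminus\{k\})$, and $\gamma:=\frac d{dx}h_k(x,\tilde y(x))\ne0$. Here $\tilde y$ is the branch of critical points of the problem without $h_k$.

**Type 4.** We have $1\le|J_0|\le m$. The $D_yh_j$, $j\in J_0$, satisfy a relation $\sum\mu_jD_yh_j=0$ which is unique up to scale and has no zero coefficient. The form
$$A=\Big(\sum\mu_jD_xh_j\Big)\Big(\sum\mu_jD^2_{yy}h_j\Big)\Big|_{T(J_0)}$$
is nonsingular, and $wA^{-1}w^T\neq0$ for $w=D_yg|_{T(J_0)}$.

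**Type 5.** We have $|J_0|=m+1$, the full gradients $Dh_j$, $j\in J_0$, are independent, and any $m$ of the vectors $D_yg$, $D_yh_j$, $j\in J_0$, are independent.

The last requirement restates D3 and D4 of [7], since the numbers $\Delta_{ij}$, $i\neq j$, used there are the coordinates of $D_yg$ in the basis $(D_yh_i)_{i\ne j}$. A minimizer of Type 5 is of Type 5-1 if MFCQ fails, and of Type 5-2 otherwise.

### 3.2 Candidates and circuits

At $z=(x,y)\in Z$, let $t$ be the number $g(z)$ and put

$$h_0:=t-g,\qquad I:=J_0\cup\{0\},\qquad a_j:=D_yh_j(z).$$

We call $z$ a *candidate* if some neighborhood of $y$ contains no $y'$ with $h_j(x,y')>0$ for all $j\in J\cup\{0\}$. Every point of $M$ is a candidate. Every candidate is a *Fritz John point*, that is, $0\in\operatorname{conv}\{a_j\mid j\in I\}$. Otherwise, separation would give a direction increasing all $h_j$, $j\in I$.

A *circuit* at a Fritz John point is a minimal set $S\subset I$ with $0\in\operatorname{conv}\{a_j\mid j\in S\}$. Its *weights* satisfy

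$$\sum_{j\in S}\lambda_ja_j=0,\qquad\sum_{j\in S}\lambda_j=1,\qquad\lambda_j>0 .$$

Every proper subfamily of $(a_j)_{j\in S}$ is independent. Indeed, subtracting from $\lambda$ a suitable multiple of a relation on such a subfamily would give a nonzero, nonnegative relation with smaller support. Hence the weights are unique and $|S|\le m+1$. Put

$$\Lambda=\sum_{j\in S}\lambda_jh_j,\qquad T=T(S),\qquad Q=D^2_{yy}\Lambda(z)|_T .$$

Then $\dim T=m+1-|S|$. Consider the following conditions, in this order.

- **R1:** $|I\setminus S|\le1$.
- **R2:** If $I\setminus S=\{k\}$, then $a_k$ and the $a_j$, $j\in R$, are independent for every $R\subsetneq S$ with $|R|<m$.
- **R3:** $Q$ is nonsingular.
- **R4:** If $I\setminus S=\{k\}$, then the number $\theta$ in the following table is nonzero.

| Configuration | $\theta$ | Type |
|---|---|---|
| $I=S$ | none | 1 |
| $k\ne0$, $\lvert S\rvert\le m$ | $\gamma$ | 2 |
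| $k=0$, $\lvert S\rvert\le m$ | $D_x\Lambda$ | 4 |
| $I\neq S$, $\lvert S\rvert=m+1$ | $\det(Dh_j)_{j\in J_0}$ | 5 |

For $|S|\le m$, condition R2 just says that $a_k|_T\ne0$. In the second row, $\gamma=D_xh_k+a_k\dot y$, where $(\dot y,\eta)$ solves the differentiated critical point equations

$$\dot y^TD^2_{yy}\Lambda+\sum_{j\in S\setminus\{0\}}\eta_ja_j=-D_xD_y\Lambda,\qquad a_j\dot y=-D_xh_j\quad(j\in S\setminus\{0\}).\tag{1}$$

This linear system is nonsingular by R3.

**Lemma 3.1** *Let $z$ be a candidate, $S$ a circuit satisfying R1 and R2, and $s\in S$. Then $Q$ is negative semidefinite. If, moreover, $I=S$ and $\xi\in T$ satisfies*

$$\xi^TD^2_{yy}\Lambda=\sum_{j\in S\setminus\{s\}}\nu_ja_j,\tag{2}$$

*then*

$$D^3_{yyy}\Lambda[\xi,\xi,\xi]=3\sum_{j\in S\setminus\{s\}}\nu_jD^2_{yy}h_j[\xi,\xi].\tag{3}$$

*Proof* We may assume $T\ne\{0\}$. Given $\xi\in T$, the implicit function theorem yields a $C^3$ curve $c$ with $c(0)=y$, $c'(0)=\xi$ and $h_j(x,c(\tau))=0$ for $j\in S\setminus\{s\}$. The function
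$$\varphi(\tau)=\Lambda(x,c(\tau))=\lambda_sh_s(x,c(\tau))$$
has $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=Q[\xi,\xi]$.

Suppose that $I=S$ or $a_k\xi>0$. Then $\varphi(\tau)\le0$ for small $\tau>0$. Otherwise there are points $c(\tau)$ arbitrarily close to $y$ at which the $h_j$, $j\in S\setminus\{s\}$, vanish with independent gradients, while all other $h_j$ are positive. A small displacement makes all of them positive, which is impossible near a candidate.

Thus $Q\le0$ on $T$ or, by R2, on an open half-space of $T$. Since $Q$ is even and continuous, $Q\le0$ on all of $T$.

If $I=S$, the same argument gives $\varphi\le0$ on both sides of $0$. Under (2) we have $\varphi''(0)=0$, and hence
$$0=\varphi'''(0)=D^3_{yyy}\Lambda[\xi,\xi,\xi]+3D^2_{yy}\Lambda[\xi,c''(0)].$$
Now use (2) and $a_jc''(0)=-D^2_{yy}h_j[\xi,\xi]$ for $j\in S\setminus\{s\}$. □

**Lemma 3.2** *Let $S$ be any circuit at a candidate $z$. Then $z$ is of Type 1, 2, 4 or 5 if and only if R1–R4 hold. In that case the table gives the type, and $Q$ is negative definite.*

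*Proof* Note first what happens when $0\in S$. The $a_j$, $j\in S\setminus\{0\}$, are independent, and $D_yg$ is their combination with the positive multipliers $\mu_j=\lambda_j/\lambda_0$. Moreover, $T=T(S\setminus\{0\})$ and $Q=-\lambda_0H|_T$.

Assume R1–R4. By Lemma 3.1 and R3, $Q$ is negative definite. The first row of the table gives Type 1 at once. In the second row, R2 gives LICQ, only $\mu_k$ vanishes, and $H$ is definite on $T$ and hence on $T(J_0)$. In the third row, $S=J_0$, the form $A=\theta Q$ is definite, and $w\ne0$ by R2. In the last row, R2 and the circuit property say that any $m$ of the $a_j$, $j\in I$, are independent, and R4 gives the independence of the full gradients.

Conversely, in Types 1, 2 and 4 the $a_j$, $j\in I$, satisfy only one relation up to scale. Its support is $I$, $I\setminus\{k\}$ and $J_0$, respectively, and must equal $S$. In Type 5 every circuit has $m+1$ elements. In each case the identifications just made turn the defining conditions into R1–R4. □

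We call such candidates *regular*. At a candidate of Type 1 the slope is $\sigma=-D_x\Lambda/\lambda_0$.

### 3.3 Persistence

**Lemma 3.3** *Let $z$ be a regular candidate for $d$. Let $d^n\to d$ in $C^2$ near $z$, and let $z^n=(x^n,y^n)\to z$ be Fritz John points for $d^n$.*

*(a) Along a subsequence, the $z^n$ have a fixed index set $I(z^n)=I'$ and a fixed circuit $S'$ satisfying R1–R4. The weights, extended by zeros, converge to those of a circuit $S$ at $z$, and $S\subset S'\subset I'\subset I$.*

*(b) If the points $\tilde z^n=(x^n,\tilde y^n)\to z$ satisfy the constraints of $d^n$ and $g^n(\tilde z^n)\le g^n(z^n)$, then $\tilde z^n=z^n$ for large $n$.*

*Proof* (a) Choose a subsequence along which $I'$ and $S'$ are fixed and the weights converge to some $\lambda$, with support $S$. The inclusions are clear, and $S$ contains a circuit at $z$. That circuit is $S$ itself: in Types 1, 2 and 4 the relation is unique, and in Type 5 every circuit has $m+1\ge|S'|$ elements.

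For large $n$ the form $Q^n$ at $z^n$ is negative definite. Otherwise a limit of unit vectors would give $0\ne\xi\in T$ with $Q[\xi,\xi]\ge0$. If $S'=I'$, nothing more is required. If $S'\ne I'$, then R1 at $z$ forces $S'=S$ and $I'=I$, and R2 and R4 persist by continuity.

(b) Suppose not. Pass to a subsequence as in (a) along which $\tilde y^n\ne y^n$ and $(\tilde y^n-y^n)/\|\tilde y^n-y^n\|\to\xi$. For $j\in S'$ we have $h^n_j(\tilde z^n)\ge0=h_j^n(z^n)$, so $a_j\xi\ge0$. Since $\sum_{j\in S}\lambda_ja_j\xi=0$, it follows that $\xi\in T$. Furthermore,
$$\Lambda^n(z^n)=0,\qquad D_y\Lambda^n(z^n)=0,\qquad\Lambda^n(\tilde z^n)\ge0 .$$
Taylor's formula gives $Q[\xi,\xi]\ge0$, a contradiction. □

## 4 Main results

**Definition 4.1** (*Simplicity* [7]) The problem $U$ is simple at $(\bar x,\bar y)\in M$ in either of the following cases.

- Case I: $\bar y$ is the only solution of $L(\bar x)$, and it is of Type 1, 2, 4, 5-1 or 5-2.
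- Case II: $L(\bar x)$ has exactly two solutions, both of Type 1, and their slopes differ.

As in [7], let $\mathcal O$ be the set of data such that

$$\{z\in Z\mid |x-\bar x|\le1,\ g(z)\le c\}\ \text{ is compact for all }\bar x,c\in\mathbb R.\tag{4}$$

Let $\mathcal F\subset\mathcal O$ consist of the data for which $U$ is simple at every point of $M$. The set considered in [7] is the product of $\mathcal F$ with the space of all $f$.

**Theorem 4.1** (Genericity and stability of simplicity) *Let $\dim(x)=1$, and let $m\geq 1$ and the finite set $J$ be arbitrary.*

*(a) $\mathcal F$ contains a $C^3_s$-open and $C^3_s$-dense subset of $\mathcal O$.*

*(b) If $d\in\mathcal F$ and MFCQ holds at every point of $M$, then $d$ is an interior point of $\mathcal F$.*

*(c) $\mathcal F$ itself is open if and only if $J=\emptyset$.*

*Proof* Call the data *tame* if all candidates are regular and, for every $(x,t)$, the set of candidates $(x,y)$ with $g(x,y)=t$ either has at most one element or consists of two points of Type 1 with different slopes. Step 1 shows that tame data are dense. Step 2 shows that $\mathcal O$ is open and that its tame elements are interior points of $\mathcal F$. Together they prove (a).

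**Step 1: tame data are dense.** We build systems of equations from the blocks below. All blocks of a system share the two unknowns $x,t$, and $h_0=t-g$. The indices $s\in S\subset J\cup\{0\}$ and $k\notin S$, and the set $R\subsetneq S$ with $|R|<m$, range over finitely many choices.

| Block | Equations | New unknowns |
|---|---|---|
| B1 | $h_j=0$ for $j\in S$, and $\sum_{j\in S}\lambda_ja_j=0$ | $y$, and $\lambda$ in the open simplex |
| B2 | $h_k=0$ | none |
| B3 | $a_k=\sum_{j\in R}\nu_ja_j$ | $\nu\in\mathbb R^R$ |
| B4 | $a_j\xi=0$ for $j\in S\setminus\{s\}$, and (2) | $\xi$ in the unit sphere, $\nu\in\mathbb R^{S\setminus\{s\}}$ |
| B5 | (3) | none |
| B6 | $\theta=0$ | none |
| B7 | $D_x\Lambda/\lambda_0$ agrees at two points | none |

Copies of B1 refer to distinct points $y$, each with its own $S$ and $\lambda$. Copies of B2 refer to distinct indices $k$. If $\theta=\gamma$, we consider B6 on the open set where (1) is nonsingular. If $\theta$ is the determinant, we consider it on the open set where any $m$ of the $a_j$ involved are independent.

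Block B1 has $m+|S|$ equations and $m+|S|-1$ new unknowns. For B4 these numbers are $m+|S|-1$ and $m+|S|-2$. The other blocks visibly have more equations than new unknowns as well. Therefore *every system of three blocks is overdetermined*.

If the data are not tame, choose a circuit at each candidate and take the first failure in the following list that occurs. By Lemmas 3.1 and 3.2, the corresponding system has a solution.

| Failure | System |
|---|---|
| R1 | B1, B2, B2 |
| R2 | B1, B2, B3 |
| R3, with $I\ne S$ | B1, B2, B4 |
| R3, with $I=S$ | B1, B4, B5 |
| R4 | B1, B2, B6 |
| three candidates with the same $(x,t)$ | B1, B1, B1 |
| two such candidates, one with $I\neq S$ | B1, B1, B2 |
| two such candidates of Type 1 with equal slopes | B1, B1, B7 |

Regard the 3-jets of the data, that is, their derivatives up to order three at the points involved, as independent variables. Each system has surjective derivative with respect to these variables. To see this, order the equations and assign variables to them as follows:

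1. to each equation $h_j=0$, the value of $h_j$;
2. to $a_j\xi=0$, the vector $a_j$ (here $j\ne s$);
3. to $\sum\lambda_ja_j=0$, the vector $a_s$;
4. to B3, the vector $a_k$;
5. to (2), the Hessian $D^2_{yy}h_s$, and then to (3), the tensor $D^3_{yyy}h_s$;
6. to B6, the number $D_xh_k$, $D_xh_s$, or any $D_xh_j$ with $j\in J_0$, for Types 2, 4 and 5, respectively;
7. to B7, the number $D_xh_0$ at the first point.

Each equation is a surjective affine function of its own variable and does not contain the variable of any later equation. So the derivative is block triangular with surjective diagonal blocks.

Now take a nonempty $C^3_s$-open set of data and a $C^\infty$ element $d$ of it. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{1+m}\to\mathbb R^{1+|J|}$ of degree at most $11$. There is a smooth function $\rho>0$ such that $d+\rho p$ stays in the open set for all $p$ in the unit ball of $\mathcal P$. Indeed, take $\rho=\sum c_i\phi_i$, where $(\phi_i)$ is a locally finite smooth partition of unity with compact supports and the $c_i>0$ are small enough.

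The 3-jets of $\rho p$ at any three distinct points $z_1,z_2,z_3$ can be prescribed freely. For let $\ell_2,\ell_3$ be affine functions vanishing at $z_2,z_3$, respectively, but not at $z_1$. Then the maps $\rho\,\ell_2^4\ell_3^4q$ with $\deg q\le3$ have arbitrary 3-jet at $z_1$ and zero 3-jets at $z_2$ and $z_3$.

Write any one of our systems for the data $d+\rho p$, with $p$ as an additional unknown. Its derivative with respect to $p$ is surjective. Since it is overdetermined for fixed $p$, its solutions form a manifold of dimension less than $\dim\mathcal P$. The projection of this manifold to $\mathcal P$ has measure zero. There are finitely many systems, so $d+\rho p$ is tame for almost every $p$.

**Step 2: stability.** Let $d\in\mathcal O$. The set
$$Z^+=\{z\mid \|z-\tilde z\|\le1\text{ and }|g(z)-g(\tilde z)|\le1\text{ for some }\tilde z\in Z\}$$
is a closed neighborhood of $Z$, and (4) remains true with $Z^+$ in place of $Z$. Outside the interior of $Z^+$ we have $\min_{j\in J}h_j<0$. Hence all $d'$ in some neighborhood $\mathcal U$ of $d$ satisfy $Z'\subset Z^+$ and $|g'-g|<1$. In particular $\mathcal U\subset\mathcal O$, so $\mathcal O$ is open.

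Put $r(z)=|x|+|g(z)|$ and, for $i=0,1,\dots$,
$$N_i=\{z\in Z^+\mid |r(z)-i|\le1\},\qquad N_i^+=\{z\in Z^+\mid |r(z)-i|\le4\}.$$
Let $K_i$ be the closed $1$-neighborhood of $N_i^+$. The $N_i$ cover $Z^+$, and the $K_i$ form a locally finite family of compact sets.

Assume that $d$ is tame. It suffices to find, for each $i$, an $\varepsilon_i>0$ such that every $d'\in\mathcal U$ with $\|d'-d\|_{C^3(K_i)}<\varepsilon_i$ is simple at all points of $M'\cap N_i$.

Suppose there is no such $\varepsilon_i$. Then some $d^n\in\mathcal U$ converge to $d$ in $C^3(K_i)$ and are not simple at points $(x^n,y^n)\in M^n\cap N_i$. Put $E^n=\{x^n\}\times\operatorname{Argmin}L^n(x^n)$. Since $g^n$ is constant on $E^n$, we have $E^n\subset N_i^+$. After passing to a subsequence, $e=\min(|E^n|,3)$ is constant, and we can select $e$ distinct points of $E^n$ which converge as $n\to\infty$.

The limits lie in $Z$ and have the same $x$ and the same value $t$ of $g$. Moreover,

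$$\text{no }(x,y')\in\operatorname{int}K_i\text{ has }g<t\text{ and }h_j>0\text{ for all }j\in J,\tag{5}$$

since for large $n$ such a $y'$ would be feasible for $L^n(x^n)$ and better than its minimizers. Hence the limits are candidates, and they are regular by tameness. They are distinct by Lemma 3.3(b), so tameness gives $e\le2$.

By Lemmas 3.3(a) and 3.2, the points of $E^n$ are regular along a subsequence. If $e=1$, this is Case I. If $e=2$, both limits have $I=S$, and their slopes differ. By Lemma 3.3(a), the same is true of the two points of $E^n$ for large $n$, which is Case II. Either conclusion contradicts the choice of $d^n$. This proves (a).

**Step 3: assertions (b) and (c).** Let $d$ be as in (b). Step 2 applied tameness only to the limits of the selected points. It therefore suffices to shrink $\mathcal U$ so that these limits lie in $M$, where simplicity supplies the same information.

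Let $X$ be the projection of $Z$ to the $x$-axis, and let $v(x)$ be the optimal value of $L(x)$. By (4), $v$ is attained and lower semicontinuous on $X$. By MFCQ, every point of $M$ is a limit of strictly feasible points with the same $x$. Hence $X$ is open and $v$ is continuous on $X$.

Cover $X$ by compact intervals $X_l\subset X$, locally finite in $X$, for which there are points $y_l$ with $g<v+1$ and $h_j>0$, $j\in J$, on $X_l\times\{y_l\}$. The union $\Gamma$ of these segments is closed in $X\times\mathbb R^m$ and lies in the closed set $Z\subset X\times\mathbb R^m$. So $\Gamma$ is closed, and we may shrink $\mathcal U$ so that $\Gamma\subset Z'$ for all $d'\in\mathcal U$.

In Step 2 we have $x\in X$, and so $x^n\in X$ for large $n$. Comparison with $\Gamma$ gives $g<v(x^n)+3$ on $E^n$. Thus $v(x)\le t\le v(x)+3$. Since $|x|+|t|\in[i-1,i+1]$, the points of $M$ over $x$ lie in $N_i^+\subset\operatorname{int}K_i$. They are limits of strictly feasible points over $x$, so (5) forces $t=v(x)$. This proves (b).

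For $J=\emptyset$, MFCQ is vacuous, and (b) shows that $\mathcal F$ is open. For $J\neq\emptyset$, Example 2.2 shows that it is not. □

Lemma 3.3 also yields the local description of $M$ given in [7, Theorem 4.2]. By a *half-branch* we mean the part of a $C^2$ graph $x\mapsto y(x)$ that lies over $x\ge\bar x$ or over $x\le\bar x$.

**Theorem 4.2** (Local structure of the feasible set) *Let $d\in\mathcal O$, and let $U$ be simple at $\bar z=(\bar x,\bar y)\in M$. Near $\bar z$, the set $M$ has the following form.*

- *Case I, Type 1: the branch $y(x)$ of critical points.*
- *Case I, Type 2: the half-branch of $\tilde y$ over $\gamma(x-\bar x)\ge0$, together with the half-branch of $\hat y$ over $\gamma(x-\bar x)\le0$. Here $\hat y$ is the branch of critical points subject to $h_j=0$, $j\in J_0$.*
- *Case I, Type 4: the part $\tau\ge0$ of the $C^2$ curve $(x(\tau),y(\tau))$ defined by (6) below. It satisfies $x'(0)=0$, $x''(0)\ne0$ and $y'(0)\ne0$.*
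- *Case I, Type 5: the union of the half-branches $\{h_j=0,\ j\in J_0\setminus\{k\};\ h_k\ge0\}$ over those $k\in J_0$ for which $I\setminus\{k\}$ is a circuit. In Type 5-1 there is one of them. In Type 5-2 there are two, on opposite sides of $\bar x$.*
- *Case II: the half-branch of critical points through $\bar z$ over $(\sigma_2-\sigma_1)(x-\bar x)\ge0$, where $\sigma_1$ is the slope at $\bar z$ and $\sigma_2$ is the other slope.*

*Proof* If points $(x^n,y^n)\in Z$ tend to $\bar z$, then by (4) the problems $L(x^n)$ have solutions. These solutions are bounded and accumulate only in $\operatorname{Argmin}L(\bar x)$. In Case I, Lemma 3.3(b) therefore shows that every Fritz John point near $\bar z$ is the unique point of $M$ over its $x$. It remains to find the Fritz John points. By Lemma 3.3(a), they have weights close to those of a circuit at $\bar z$.

*Type 1.* The implicit function theorem identifies them with the branch $y(x)$.

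*Type 2.* They lie on $\tilde y$ if $h_k>0$, and on $\hat y$ if $h_k=0$. For $\gamma(x-\bar x)\ge0$, the branch $\tilde y$ is feasible and has positive multipliers. On the other side $\tilde y$ is infeasible, but $\hat y$ is feasible. So a solution near $\bar y$ exists there, and it must be $\hat y(x)$.

*Type 4.* Here $S=J_0$, and the Fritz John points are given by the nearby solutions with $\tau\ge0$ of

$$h_j=0\ \ (j\in S),\qquad\sum_{j\in S}\lambda_jD_yh_j=\tau D_yg,\qquad\sum_{j\in S}\lambda_j=1.\tag{6}$$

Linearize (6) at $\bar z$ and $\tau=0$. The weighted sum of the first equations gives $\theta\dot x=0$. Hence $\dot x=0$, $\dot y\in T$ and $Q[\dot y,\cdot]=\dot\tau\,w$. For $\dot\tau=0$ this forces $\dot y=0$ and then $\dot\lambda=0$. So (6) defines a $C^2$ curve parametrized by $\tau$, with $x'(0)=0$ and $y'(0)\neq0$. Differentiating $\Lambda(x(\tau),y(\tau))=0$ twice, with the weights fixed at $\bar z$, gives $\theta x''(0)=-Q[y'(0),y'(0)]>0$.

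*Type 5.* The relations among the $a_j$, $j\in I$, form a plane. One of them is strictly positive: to the weights of a circuit $I\setminus\{k\}$, add a small multiple of a relation with $k$th coefficient $1$. So the nonnegative relations with sum $1$ form a nondegenerate segment, and its two end points give all the circuits. One of these is $J_0$ exactly when MFCQ fails.

At a nearby Fritz John point, all indices of one of the two circuits are active. Since the $Dh_j$, $j\in J_0$, are independent, a circuit equal to $J_0$ contributes only $\bar z$, while a circuit $I\setminus\{k\}$ with $k\ne0$ leads to the stated half-branch. Along that half-branch the multipliers stay positive, so it consists of Fritz John points. Two such half-branches meet only at $\bar z$. By uniqueness of the solution, they lie on opposite sides of $\bar x$.

*Case II.* The opening remarks and the argument for Type 1 show that, for $x$ near $\bar x$, the solutions of $L(x)$ exist and lie on the two branches of critical points. The slopes decide which branch has the smaller value. □

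*Remark 4.1* We have neither used nor reproved the classification [6] of all generalized critical points. Restricting attention to candidates is what shortens the argument. Their multipliers are nonnegative and their forms $Q$ are generically definite, so no indices need to be tracked, and Type 3 is disposed of by the single equation (3). □
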